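# Attracting Saddle Points and a Damping Threshold for the Adaptive Multi-step Levenberg–Marquardt Method

Claude

*Autonomous unpublished manuscript*

**Abstract** The adaptive multi-step Levenberg–Marquardt (LM) method of Fan, Huang and Pan keeps a Jacobian for up to $t$ steps, as long as the reduction ratio is at least $p_1$. We show that its global convergence theorem cannot be strengthened to avoidance of strict saddle points from almost every starting point. For all admissible parameters with $t\ge3$, there is a problem in four unknowns on which a nondegenerate saddle attracts an open set, and this persists under small $C^2$ perturbations. The same holds for $t\le2$ under a parameter condition that the published values satisfy. Conversely, for a $C^2$ residual that is Lipschitz with a Lipschitz Jacobian, strict saddles are avoided almost surely wherever the normalized lower bound on the LM parameter exceeds an explicit number $\Theta_t\le t/(1-p_1)$. Linear growth in $t$ is necessary. If $p_1>1/2$ and $t$ is large enough, the threshold $\Theta_t=(t-3/2)/(1-p_1)$ is exact, already in two unknowns.

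**Keywords** Nonlinear equations · Levenberg–Marquardt method · Jacobian reuse · Saddle points

**Mathematics Subject Classification** 65K05 · 65H10 · 90C30

## 1 Introduction

Let $F:R^n\to R^m$ be twice continuously differentiable, with Jacobian $J$. The LM method seeks a solution of
$$F(x)=0 \tag{1.1}$$
by decreasing $\|F(x)\|^2$ along steps
$$d=-(G^TG+\lambda I)^{-1}G^TF(x), \tag{1.2}$$
where $G=J(x)$ and $\|\cdot\|$ is the 2-norm. Its quadratic convergence under a local error bound was proved by Yamashita and Fukushima [12] for $\lambda=\|F\|^2$, and by Fan and Yuan [5] for $\lambda=\|F\|^\delta$ with $1\le\delta\le2$. Fan [2, 3] raised the order by using one matrix $G$ for a fixed number of steps.

Fan, Huang and Pan [4] let the method choose this number. They keep $G$ while the ratio of actual to predicted reduction is at least $p_1$, for at most $t$ steps, and they take $\lambda=\mu\|F\|^\delta$ with $\mu\ge\mu_{\min}$. When $F$ and $J$ have Lipschitz constants $\kappa_{lf}$ and $\kappa_{lj}$, their Theorem 2.2 gives
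$$\liminf_{k\to\infty}\|J(x_k)^TF(x_k)\|=0. \tag{1.3}$$
This allows convergence to a *strict saddle*, that is, a stationary point at which the Hessian of $\|F\|^2$ has a negative eigenvalue. One would expect this to happen only from a null set of starting points, since the saddle is an unstable fixed point for every fixed $\mu$ and every fixed number of steps.

Lee et al. [6] proved such avoidance for many methods that iterate one smooth map. Muşat and Boumal extended it to step sizes set in advance [9], and to a line search modified so that the step size eventually stabilizes [8]. They also give an example in which gradient descent maps an open set exactly onto a saddle, an effect removed by perturbing the step size [8, Remarks 6 and 12]. Attraction from an open set has been found for a method in sparse optimization, at a point where strict complementarity fails [13, Proposition 7.3]. For trust region methods, there are conditions under which the whole sequence converges to a nondegenerate saddle once a subsequence does [1, Theorem 6.5.2], [10, Sect. 4.6]. None of these results covers a number of steps per Jacobian that keeps changing with the iterate.

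In this paper, we show that the reuse test can turn a nondegenerate saddle into an attractor for an open set, and we find how much damping prevents this. The relevant quantities are
$$\Lambda(x)=\frac{\mu_{\min}\|F(x)\|^\delta}{5\kappa_{lf}^2+\kappa_{lj}\|F(x)\|},\qquad
\Theta_t=\max\left\{t,\ \frac{t-3/2}{1-p_1},\ \frac{t-1/2}{1-p_2}\right\}, \tag{1.4}$$
where $p_2<p_1$ is the ratio below which $\mu$ is increased.

Under the Lipschitz assumptions, strict saddles with $\Lambda>\Theta_t$ are avoided from almost every starting point (Theorem 2.5). If $p_1>1/2$ and $t$ is large enough, no smaller constant works (Theorem 3.4). In that case there is a planar problem whose saddle attracts an open set with the cap $t$, and only a null set with any smaller cap.

For arbitrary admissible parameters with $t\ge3$, an attracting saddle exists in four unknowns, and it can have $\Lambda>t/120$ when $t\ge5$ (Theorem 3.8). Under the parameter condition (3.10), one exists for $t\le2$ as well, which includes the ordinary LM method with the same update of $\mu$. All these examples persist under small $C^2$ perturbations of $F$.

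Stabilization by switching between unstable linear systems is a classical idea in control [7]. Here the switching law is prescribed by a descent method, and only the problem can be chosen.

Section 2 recalls the algorithm and proves the avoidance theorem. Section 3 constructs the attracting saddles. Section 4 gives an explicit example for the parameter values of [4], and Sect. 5 lists what remains open.

## 2 The Adaptive Multi-step LM Algorithm and Avoidance of Saddle Points

We first write the algorithm of [4] in terms of *cycles*, each of which uses one Jacobian. We then linearize a cycle and prove the avoidance theorem.

**Algorithm 1** (Fan, Huang and Pan [4])

Input: $x_1\in R^n$, $c_1>1>c_2>0$, $0<p_0<p_2<p_1<p_3<1$, $1\le\delta\le2$, an integer $t\ge1$, and $\mu_1>\mu_{\min}>0$. Set $x=x_1$ and $\mu=\mu_1$.

While $J(x)^TF(x)\ne0$, set $G=J(x)$ and $\lambda=\mu\|F(x)\|^\delta$, and do the following for $j=1,\dots,t$.

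1. Compute $d_j$ by (1.2), and compute
$$r_j=\frac{Ared_j}{Pred_j}=\frac{\|F(x)\|^2-\|F(x+d_j)\|^2}{\|F(x)\|^2-\|F(x)+Gd_j\|^2}.$$
2. If $r_j\ge p_0$, replace $x$ by $x+d_j$.
3. Replace $\mu$ by $c_1\mu$ if $r_j<p_2$, and by $\max\{c_2\mu,\mu_{\min}\}$ if $r_j>p_3$.
4. If $r_j<p_1$, end the cycle.

We set $r_j=0$ if $d_j=0$. A cycle has *type* $(\mu,s)$ if it starts with the value $\mu$ and accepts $s$ steps. Given its starting point $x^0$, we define $x^j=x^{j-1}+d_j$ and $r_j$ for all $j\le t$ as if every test were passed. We write $\Phi_{\mu,s}(x^0)=x^s$. This map is $C^1$ where $F\neq0$.

Put $A=G^TG+\lambda I$ and $e_j=F(x^j)-F(x^{j-1})-Gd_j$. From (1.2),
$$Pred_j=d_j^T(G^TG+2\lambda I)d_j,\qquad d_{j+1}=\lambda A^{-1}d_j-A^{-1}G^Te_j. \tag{2.1}$$

The *data* of $F$ at a stationary point $x^*$ are the triple $(H,B,\|F(x^*)\|)$, where
$$H=J(x^*)^TJ(x^*),\qquad B=\tfrac12\nabla^2\|F\|^2(x^*).$$
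At a strict saddle $F(x^*)\ne0$, since otherwise $B=H$. For $\lambda>0$ and $j\ge0$, define
$$\varphi_{\lambda,j}(h)=\sum_{i=1}^j\frac{\lambda^{i-1}}{(h+\lambda)^i},\qquad M_j=I-\varphi_{\lambda,j}(H)B. \tag{2.2}$$

**Lemma 2.1** *Let $x^*$ be stationary with $F(x^*)\ne0$. Fix $\mu$ and put $\lambda=\mu\|F(x^*)\|^\delta$. A cycle that starts at $x^*+x$ satisfies $x^j-x^*=M_jx+o(\|x\|)$ as $x\to0$. If $B$ is nonsingular, then also $r_j=\bar r_j(\lambda,x)+o(1)$, where*
$$\bar r_j(\lambda,x)=\frac{(M_{j-1}x)^TBM_{j-1}x-(M_jx)^TBM_jx}{\bar d_j^T(H+2\lambda I)\bar d_j},\qquad \bar d_j=(M_j-M_{j-1})x. \tag{2.3}$$

*Proof* We have $G^TF(x^0)=Bx+o(\|x\|)$ and $e_j=O(\|x\|^2)$. Hence (2.1) gives
$$d_j=-\lambda^{j-1}(H+\lambda I)^{-j}Bx+o(\|x\|)=\bar d_j+o(\|x\|).$$
Since $\|F(x^*+x)\|^2=\|F(x^*)\|^2+x^TBx+o(\|x\|^2)$, the numerator and denominator in (2.3) equal $Ared_j$ and $Pred_j$ up to $o(\|x\|^2)$. The denominator is a positive definite form when $B$ is nonsingular. □

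**Assumption 2.2** $F$ is $C^2$, and $F$ and $J$ are Lipschitz continuous on $R^n$ with positive constants $\kappa_{lf}$ and $\kappa_{lj}$.

Let $\Omega=\{x:\Lambda(x)>\Theta_t\}$. Since $\delta\ge1$, $\Lambda$ is an increasing function of $\|F\|$. For a cycle starting at $x^0\in\Omega$ with $\mu\ge\mu_{\min}$, put $a=\kappa_{lf}^2/\lambda$ and $b=\kappa_{lj}\|F(x^0)\|/\lambda$. Then
$$5a+b\le 1/\Lambda(x^0)<1/t. \tag{2.4}$$

**Lemma 2.3** *Under Assumption 2.2, let $x^0\in\Omega$, $\mu\ge\mu_{\min}$ and $s\le t$. If $\|F(x^j)\|\le\|F(x^0)\|$ for $j<s$, then $\Phi_{\mu,s}'(x^0)$ is nonsingular.*

*Proof* Let a dot denote the derivative with respect to $x^0$ in a unit direction. Differentiating $Ad_j=-G^TF(x^{j-1})$ gives
$$A\dot d_j=-\dot G^T\big(F(x^{j-1})+Gd_j\big)-G^T\dot Gd_j-\dot\lambda d_j-G^TJ(x^{j-1})\dot x^{j-1}.$$
Here $\|\dot G\|\le\kappa_{lj}$, $\|F(x^{j-1})+Gd_j\|\le\|F(x^0)\|$, $\|d_j\|\le\kappa_{lf}\|F(x^0)\|/\lambda$ and $|\dot\lambda|\le2\lambda\kappa_{lf}/\|F(x^0)\|$. Therefore
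$$\|\dot d_j\|\le b+ab+2a+a\|\dot x^{j-1}\|.$$
By (2.4) and induction, $\|\dot x^{j-1}\|\le2$ and $\|\dot d_j\|\le5a+b<1/t$. Thus $\|\Phi'_{\mu,s}(x^0)-I\|<1$. □

**Lemma 2.4** *Under Assumption 2.2, let $x^*\in\Omega$ be stationary. Every cycle that starts at a nonstationary point close enough to $x^*$, with any $\mu\ge\mu_{\min}$, has $r_j>p_1$ for $j<t$ and $r_t>p_2$.*

*Proof* All $o(1)$ terms refer to $x^0\to x^*$ and are uniform in $\mu$. We have $0<\|d_1\|=o(1)$ and
$$\|e_j\|\le\kappa_{lj}\Big(\sum_{i<j}\|d_i\|+\tfrac12\|d_j\|\Big)\|d_j\|.$$
By (2.1) and induction,
$$\big((1+a)^{-1}-o(1)\big)\|d_j\|\le\|d_{j+1}\|\le(1+o(1))\|d_j\|.$$
Hence $\|e_j\|\le(1+o(1))\kappa_{lj}(j-\frac12)(1+a)^{j-1}\|d_j\|^2$. Moreover,
$$|Ared_j-Pred_j|\le(2+o(1))\|F(x^0)\|\,\|e_j\|,\qquad Pred_j\ge2\lambda\|d_j\|^2.$$
By (2.4), $(1+a)^{j-1}\le1+2(j-1)a$ and $(j-1)b<1$, so $b(1+a)^{j-1}\le b+2a$. It follows that
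$$|r_j-1|\le(1+o(1))\frac{j-1/2}{\Lambda(x^*)}.$$
The claim follows from $\Lambda(x^*)>\Theta_t$. □

We use the following consequence of the center-stable manifold theorem [11, Theorem III.7]. If a $C^1$ local diffeomorphism has a fixed point at which its derivative has an eigenvalue of modulus greater than one, then that point has an open neighborhood $U$ such that the points whose forward orbits stay in $U$ form a null set. The passage from this local statement to a global one follows [6, 8].

**Theorem 2.5** *Under Assumption 2.2, the set of starting points from which Algorithm 1 converges to, or stops at, a strict saddle $x^*$ with $\Lambda(x^*)>\Theta_t$ has Lebesgue measure zero.*

*Proof* Let $\mathcal S$ be the set of these saddles. Only countably many values of $\mu$ can occur. Fix one of them and let $x^*\in\mathcal S$. Then $x^*$ is a fixed point of $\Phi_{\mu,t}$, and by Lemmas 2.1 and 2.3 the derivative there is the nonsingular matrix $I-PB$, where $P=\varphi_{\lambda,t}(H)$ is positive definite. The matrix $PB$ is similar to $P^{1/2}BP^{1/2}$, so $I-PB$ has an eigenvalue greater than one. Countably many of the resulting neighborhoods $U$ cover $\mathcal S$. Let $\mathcal N$ be the union of the corresponding null sets over these $U$ and over all $\mu$.

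Consider a run with limit $x^*\in\mathcal S$. Since $\|F\|$ never increases, every iterate lies in $\Omega$. If the run is infinite, Lemma 2.4 shows that eventually every cycle accepts $t$ steps and $\mu$ does not increase. As $\mu$ can decrease only finitely often from then on, the cycles eventually iterate one map $\Phi_{\mu,t}$. Thus some cycle ends in $\mathcal N$. If the run stops at $x^*$, then $x^*\in\mathcal N$.

By Lemma 2.3, $x_1$ therefore lies in the preimage of $\mathcal N$ under a finite composition of maps $\Phi_{\mu,s}$, each restricted to the open set where its derivative is nonsingular. Every such preimage is null, and there are countably many compositions. □

## 3 Local Convergence to Saddle Points

This section gives two constructions. The first attains the constant $\Theta_t$. The second works for general parameters.

Replacing $F(x)$ by $F(x/\sqrt{\mu_{\min}})$ and $\mu$ by $\mu/\mu_{\min}$ rescales the iterates and preserves all ratios and $\Lambda$. We therefore assume $\mu_{\min}=1$.

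**Definition 3.1** Let $H$ be positive semidefinite, and let $B$ be symmetric, nonsingular and indefinite. The pair $(H,B)$ is a *trap* if there is a nonempty open cone $\mathcal C$ with the following property. For every $C^2$ map $F$ whose data at a stationary point $x^*$ are close enough to $(H,B,1)$, Algorithm 1 converges R-linearly to $x^*$ from all $x_1\in x^*+\mathcal C$ sufficiently near $x^*$.

A nondegenerate stationary point and its data depend continuously on $F$ in the $C^2$ topology. A trap thus gives an open set of problems, each with an open set of starting points attracted to a saddle.

From now on, $M_j$ and $\bar r_j(\mu,x)$ are formed from the pair $(H,B)$ with $\lambda=\mu$. Fix a tolerance $\tau>0$ and finitely many values of $\mu$. If the data of $F$ are close enough to $(H,B,1)$, then Lemma 2.1 and continuity show that every cycle starting at $x^*+x$ with $x\neq0$ small enough satisfies
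$$\|x^j-x^*-M_jx\|\le\tau\|x\|,\qquad |r_j-\bar r_j(\mu,x)|\le\tau. \tag{3.1}$$

**Lemma 3.2** *Let $H$ be singular and positive semidefinite, $B$ symmetric, and $\eta>0$. There is a real-analytic $F:R^n\to R^n$ that has a zero, has the data $(H,B,1)$ at the stationary point $0$, and satisfies Assumption 2.2 with*
$$\kappa_{lf}^2\le\|H\|+\eta,\qquad\kappa_{lj}\le\|B-H\|+\eta.$$

*Proof* Write $H=C^TC$ with $C\in R^{(n-1)\times n}$, and take a unit vector $v$ with $Cv=0$. Let $B-H=\sum_i s_iv_iv_i^T$ be a spectral decomposition. For small $\rho>0$, put $F(x)=(Cx,f(x))$ with
$$f(x)=1+\rho^2\sum_is_i\big(1-\cos(v_i^Tx/\rho)\big)-\rho\big(v^Tx-\sin(v^Tx)\big).$$
At $0$, the function $f$ has value $1$, gradient $0$ and Hessian $B-H$. Everywhere, $\|\nabla f\|=O(\rho)$ and $\|\nabla^2f\|\le\|B-H\|+\rho$. Finally, $f\to-\infty$ along the ray through $v$, so $F$ has a zero on that ray. □

### 3.1 Sharpness of the Threshold in the Plane

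Let $j_0$ be the least integer with $c_2^{j_0}\mu_1\le\mu_{\min}$.

**Assumption 3.3** We have $t\ge3$, and $\sigma_0=(1-p_1)/(t-3/2)$ satisfies
$$(t-\tfrac12)\sigma_0<\min\{\tfrac12,\,1-p_2\},\qquad (j_0-\tfrac12)\sigma_0<1-p_3.$$

If $p_1>1/2$ and the other parameters are fixed, this holds for all large $t$.

**Theorem 3.4** *Under Assumption 3.3, $\Theta_t=(t-3/2)/(1-p_1)$. For every $\Theta<\Theta_t$ there is a real-analytic $F:R^2\to R^2$ that satisfies Assumption 2.2, has a zero, and has a saddle $x^*$ with $\Lambda(x^*)>\Theta$ whose data form a trap.*

*Proof* Assumption 3.3 gives $t\sigma_0<1$ and $(t-\frac12)\sigma_0<1-p_2$, hence $\Theta_t=1/\sigma_0$. Put $s=t-1$. The assumption also gives $j_0<s$ and
$$p_1>\frac12+\frac1{2s+1}\ge\frac{2s}{4s-1}. \tag{3.2}$$
Since $(s+t)\sigma_0<1$, we can fix $\kappa\in(0,\sigma_0)$ such that the numbers $k_j=(1+j\kappa)/(1-j\sigma_0)$ satisfy
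$$1/k_s+1/k_t>1. \tag{3.3}$$
We take
$$H=\eta\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad B=\begin{pmatrix}\sigma&0\\0&-\kappa\end{pmatrix},$$
where $\eta>0$ is small and $\sigma=\sigma_0+O(\eta)$ is chosen below. Write $x=u(1,\eta w)^T$ and call $w$ the slope of $x$.

*The maps on slopes.* By (2.2),
$$\varphi_{\mu,j}(H)=\frac j\mu I-\frac{j(j+1)}{2\mu^2}H+O(\eta^2).$$
Thus, uniformly for bounded $w$, the matrix $M_j$ multiplies $u$ by $1-j\sigma_0/\mu+O(\eta)$ and sends $w$ to $T_{\mu,j}(w)+O(\eta)$, where
$$T_{\mu,j}(w)=\frac{(1+j\kappa/\mu)w+\sigma_0j(j+1)/(2\mu^2)}{1-j\sigma_0/\mu}.$$
By (2.3),
$$\bar r_j(\mu,x)=1-(j-\tfrac12)\sigma_0/\mu+O(\eta). \tag{3.4}$$

For $\mu=1$ we have
$$T_{1,j}(w)=w_j+k_j(w-w_j),\qquad w_j=-\frac{\sigma_0(j+1)}{2(\sigma_0+\kappa)}.$$
In particular, $w_t<w_s<0$. By (3.3), there is $\hat w\in(w_t,w_s)$ with $T_{1,t}(\hat w)<w_s$ and $T_{1,s}(\hat w)>w_t$. Choose $W=[w_-,w_+]$ with
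$$w_t<w_-<T_{1,s}(\hat w)<\hat w<T_{1,t}(\hat w)<w_+<w_s.$$
For some $\vartheta>0$, we then have
$$T_{1,t}\big([w_-,\hat w+\vartheta]\big)\ \cup\ T_{1,s}\big([\hat w-\vartheta,w_+]\big)\subset\operatorname{int}W. \tag{3.5}$$

*The reuse test.* We show that the test at step $s$ selects the right map in (3.5). Let $\mu=1$, $g=Bx$, $Q=(I+H)^{-1}$ and $P_j=\varphi_{1,j}(H)$. By (2.3), $\bar r_s-p_1$ has the sign of
$$g^T\big[2Q^s-Q^sB(P_{s-1}+P_s)-p_1(Q^{2s-1}+Q^{2s})\big]g=g^TEg,$$
where the symmetric matrix $E$ is analytic in $(\eta,\sigma)$ and
$$E=2(1-p_1)I-(2s-1)B+\big((4s-1)p_1-2s\big)H+\frac{3s^2-s}2(HB+BH)+O(\eta^2).$$
For $u=1$ we have $g=(\sigma,-\kappa\eta w)^T$, so
$$g^TEg=\sigma^2E_{11}-2\sigma\kappa\eta wE_{12}+\kappa^2\eta^2w^2E_{22}. \tag{3.6}$$
At $\eta=0$ this equals $\sigma^2(2(1-p_1)-(2s-1)\sigma)$, which has a simple zero at $\sigma_0$. The implicit function theorem gives $\sigma=\sigma_0+O(\eta)$ for which (3.6) vanishes at $w=\hat w$.

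For small $\eta>0$ we have $E_{22}>0$. We also have $E_{12}>0$, by (3.2) and $\kappa<\sigma_0$. Hence (3.6) is strictly decreasing for $w\le0$. On $W$, it follows that $\bar r_s>p_1$ for $w<\hat w$ and $\bar r_s<p_1$ for $w>\hat w$.

*The iteration.* Fix $\eta$ small, and then fix $\tau$ small in (3.1). Consider a cycle with $\mu=1$ and slope in $W$. By (3.4), $r_j>p_1$ for $j<s$, and all ratios exceed $p_2$. So $\mu$ remains $1$ and the cycle accepts $s$ or $t$ steps. It accepts $t$ steps only if $w\le\hat w+\vartheta$, and $s$ steps only if $w\ge\hat w-\vartheta$. By (3.5), the new slope lies in $W$. The factor multiplying $u$ lies in a fixed compact subset of $(0,1)$. Thus all later cycles behave in the same way, and the iterates converge R-linearly to $x^*$.

The first cycle has $\mu=\mu_1>1$. By (3.4), its ratios exceed $p_3$ for $j\le j_0$, exceed $p_1$ for $j\le s$, and exceed $p_2$ for $j=t$. It therefore accepts $t$ steps and ends with $\mu=1$. It ends with slope in $W$ if the initial slope is near $T_{\mu_1,t}^{-1}(\hat w)$. These initial slopes define $\mathcal C$, so $(H,B)$ is a trap.

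As $\eta\to0$, we have $\|H\|\to0$ and $\|B-H\|\to\sigma_0$. Lemma 3.2 therefore gives maps $F$ with $\Lambda(0)$ arbitrarily close to $1/\sigma_0$. □

Take $\Theta=\Theta_{t-1}$. By Theorem 2.5, the same saddle attracts only a null set if the cap is lowered to any value below $t$. Note also that $\kappa_{lf}$ can be arbitrarily small in these examples. The constant $\Theta_t$ would therefore remain optimal if the factor $5$ in (1.4) were enlarged.

### 3.2 Switching Between Long and Short Cycles

Inequality (3.3) needs $p_1>1/2$. For other parameters, we let two variables generate a nearly periodic sequence of cycles, and we place the negative curvature in two further variables that this sequence contracts.

Write $x=(u,z,y)\in R\times R\times R^2$, and take
$$H=\operatorname{diag}(0,h)\oplus H_y,\qquad B=\operatorname{diag}(\varepsilon,\sigma)\oplus B_y,$$
with $\varepsilon,\sigma>0$. A *long* cycle has type $(1,t)$. A *short* cycle has type $(1,s)$ for a fixed $s<t$ in Case I, and type $(c_1,t)$ in Case II. Denote the functions (2.2) for long and short cycles by $\varphi_+$ and $\varphi_-$. The corresponding matrices in (2.2) act on $u$, $z$ and $y$ by
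$$\nu_\pm=1-\varepsilon\varphi_\pm(0),\qquad m_\pm=1-\sigma\varphi_\pm(h),\qquad Y_\pm=I-\varphi_\pm(H_y)B_y.$$
Put
$$\theta=\log\left|\frac{\sigma z}{\varepsilon u}\right|,\qquad \alpha=\log\frac{|m_+|}{\nu_+},\qquad\beta=\log\frac{\nu_-}{|m_-|}.$$
In the linear model, a long cycle raises $\theta$ by $\alpha$ and a short cycle lowers it by $\beta$. On the plane $y=0$, the ratios $\bar r_j(\mu)$ depend on $x$ only through $\theta$. We use three conditions.

**(C1)** We have $t\varepsilon<1-p_3$, $\alpha>0$ and $\beta=(N+\xi)\alpha$, where $N\ge2$ is an integer and $0<\xi<1$. Also, $\sigma\varphi_{\mu,t}(h)\ne1$ for the finitely many $\mu=c_2^{it}\mu_1>1$ with $i\ge0$.

**(C2)** There is $\theta^*$ such that the following holds for $y=0$ and all $\theta\le\theta^*+\alpha$.

- In Case I, $\bar r_j(1)>p_1$ for $j\ne s$, $\bar r_s(1)>p_2$, and $\bar r_s(1)-p_1$ has the sign of $\theta^*-\theta$.
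- In Case II, $c_1c_2\le1$, $\bar r_j(1)>p_1$ for $j<t$, $\bar r_t(1)>p_0$, $\bar r_j(c_1)>p_3$ for $j\le t$, and $\bar r_t(1)-p_2$ has the sign of $\theta^*-\alpha-\theta$.

**(C3)** The matrix $B_y$ is nonsingular and indefinite, $Y_-$ has rank one, and $\gamma_0^{1-\xi}\gamma_1^\xi<1$, where
$$\gamma_i=\frac{|\operatorname{tr}(Y_+^{N+i}Y_-)|}{\nu_+^{N+i}\nu_-}.$$

**Lemma 3.5** *If (C1)–(C3) hold, then $(H,B)$ is a trap. Along the runs in question every step is accepted. In Case I, $\mu=1$ after finitely many cycles.*

*Proof* We choose small numbers $\vartheta$, $\eta$ and $\tau$, in this order. The constants in the $O(\tau)$ terms do not depend on them.

*The initial cycles.* On the $u$-axis, $\bar r_j(\mu)=1-(j-\frac12)\varepsilon/\mu>p_3$ for all $\mu\ge1$. Starting near this axis, a fixed number of cycles with $t$ steps each therefore reduces $\mu$ to $1$. By (C1), these cycles multiply $u$ and $z$ by nonzero factors in the linear model. Fix a sufficiently negative $\theta_0$, and let
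$$\mathcal C=\{u>0,\ z>0,\ |\theta-\theta_0|<\tau,\ \|y\|<\tau u\}.$$
By (3.1), a run from $\mathcal C$ reaches $\mu=1$ with $\|y\|/|u|=O(\tau)$ and with $\theta$ in a fixed compact interval to the left of $\theta^*-\alpha$. Let $\mathcal I$ be a compact interval whose interior contains this interval and $[\theta^*-\beta,\theta^*+\alpha]$.

*The order of the cycles.* Suppose for now that $\|y\|\le\eta|u|$ at the start of each cycle. For $\theta\in\mathcal I$, (3.1) shows that a long or short cycle changes $\theta$ by $\alpha+O(\tau)$ or $-\beta+O(\tau)$. It multiplies $u$ by $\nu_\pm+O(\tau)$ and sends $y/u$ to $\nu_\pm^{-1}Y_\pm y/u+O(\tau)$. We claim that every further cycle is long or short, and that at its start
$$\theta\le\theta^*+\vartheta\ \text{ if it is long},\qquad \theta^*-\vartheta\le\theta\le\theta^*+\alpha+2\vartheta\ \text{ if it is short}. \tag{3.7}$$
We argue by induction, using (C2), (3.1) and the continuity of $\bar r_j$.

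In Case I, a cycle with $\mu=1$ and $\theta\le\theta^*+\alpha+2\vartheta$ has all ratios above $p_2$, so it keeps $\mu=1$. It is long if $\theta\le\theta^*-\vartheta$, short if $\theta\ge\theta^*+\vartheta$, and one or the other in between. In each event it ends with $\theta\le\theta^*+\alpha+2\vartheta$.

In Case II, a cycle with $\mu=1$ and $\theta\le\theta^*+\vartheta$ is long. If it leaves $\mu=1$, then it started with $\theta\le\theta^*-\alpha+\vartheta/2$, so it ends with $\theta\le\theta^*+\vartheta$. Otherwise it sets $\mu=c_1$ and started with $\theta\ge\theta^*-\alpha-\vartheta/2$. The next cycle then starts in the second range in (3.7) and has all ratios above $p_3$. It is short, restores $\mu=1$, and ends with $\theta\le\theta^*$.

This proves (3.7) and shows that $\theta$ stays in $\mathcal I$. Each long cycle raises $\theta$ by at least $\alpha/2$, so the number of consecutive long cycles is bounded. Let $\theta_i$, $i\ge1$, be the value at the start of the $i$-th short cycle, and let $N_i$ be the number of long cycles between it and the next short one. Then
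$$\theta_{i+1}-\theta_i=(N_i-N-\xi)\alpha+O(\tau),\qquad|\theta_{i+1}-\theta_i|\le\alpha+3\vartheta. \tag{3.8}$$
Since $0<\xi<1$, this forces $N_i\in\{N,N+1\}$ when $\vartheta$ and $\tau$ are small.

*Control of $y$.* Write $Y_-=v\ell^T$ and use the norm $\|y\|_*=|\ell^Ty|+\rho\|y\|$, with a fixed small $\rho>0$. Then
$$\|Y_+^kY_-y\|_*\le\big(|\operatorname{tr}(Y_+^kY_-)|+\rho\|Y_+^kv\|\big)\|y\|_*.$$
Let $Z_i$ be the value of $\|y\|_*/|u|$ at the start of the $i$-th short cycle. By (C3), there are positive numbers $\tilde\gamma_0,\tilde\gamma_1$ such that $\gamma=\tilde\gamma_0^{1-\xi}\tilde\gamma_1^\xi<1$ and
$$Z_{i+1}\le\tilde\gamma_{N_i-N}Z_i+O(\tau).$$
Put $V_i=Z_i(\tilde\gamma_0/\tilde\gamma_1)^{\theta_i/\alpha}$. For both possible values of $N_i$, (3.8) gives
$$V_{i+1}\le(\gamma+O(\tau))V_i+O(\tau). \tag{3.9}$$
Since $V_1=O(\tau)$ and $\theta_i$ is bounded, $\|y\|/|u|=O(\tau)$ at the start of every cycle. For small $\tau$, there is consequently no first cycle at which $\|y\|\le\eta|u|$ fails.

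Finally, $0<\nu_\pm<1$, so $u$ decreases geometrically, and $\|x\|=O(|u|)$. If $x_1$ is close enough to $x^*$, the run stays in the region where (3.1) holds and converges R-linearly. □

### 3.3 Attracting Saddles for General Parameters

For $t\le2$ we need the condition
$$c_1>2,\qquad c_1c_2\le1,\qquad c_1(1-p_3)>1-p_2,\qquad 3p_1<2+p_2. \tag{3.10}$$
No condition is needed for $t\ge3$. We first choose the variables $u$ and $z$.

**Lemma 3.6** *Suppose that $t\ge3$, or that $t\le2$ and (3.10) holds. There are $h\ge0$, $\sigma_*>0$ and a short type, in Case I if $t\ge3$, with the following properties.*

*(i) We have $\varphi_+(0)>2\varphi_-(0)$. At $\sigma=\sigma_*$, we have $m_+=-1$ and $0<|m_-|<1$.*

*(ii) Condition (C2) holds whenever $\varepsilon>0$, $\alpha>0$ and $(\varepsilon,\sigma)$ is close enough to $(0,\sigma_*)$.*

*(iii) If $t\ge5$, then $t/3\le s<t/2$, $h<18/t$ and $0<\sigma_*-h<30/t$.*

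*Proof* Put $\omega=\exp(2\theta)$. Suppose first that $t\ge3$. Let $h=1/q-1$ with $0<q<1$, and let $m_j=1-(\sigma/h)(1-q^j)$. On $y=0$, formula (2.3) becomes
$$\bar r_j(1)=\frac{2-(2j-1)\varepsilon+\omega q^j(m_{j-1}+m_j)}{2+\omega q^j(q^{j-1}+q^j)}. \tag{3.11}$$
Set $b=2/(1-q^t)$ and $\sigma_*=bh$, so that $m_t=-1$ at $\sigma=\sigma_*$. At $(\varepsilon,\sigma)=(0,\sigma_*)$, the sign of $\bar r_j(1)-p_1$ is that of $2(1-p_1)-\omega\Psi(q^j)$, where
$$\Psi(v)=v\big[2(b-1)-(b-p_1)(1+1/q)v\big].$$
We choose $q$ and $s<t/2$ so that
$$\Psi(q^s)>0,\qquad\Psi(q^s)>\Psi(q^j)\quad(1\le j\le t,\ j\ne s),\qquad m_s<0. \tag{3.12}$$

For $t=3,4$, take $s=1$ and $q$ small. Then $\Psi(q)=p_1q+O(q^2)$, $\Psi(q^j)=O(q^2)$ for $j\ge2$, and $m_1=-1+O(q)$.

For $t\ge5$, take $s=\lceil t/2\rceil-1\ge2$, and choose $q$ with
$$q^{s-1}(1+q)=\frac{b-1}{b-p_1}. \tag{3.13}$$
Such a $q$ exists, because the left side runs from $0$ to $2$ while the right side stays in $(\frac12,1)$. The concave parabola $\Psi$ then has its vertex at $q^s$, and
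$$m_s=-(b-1)\left(1-\frac b{b-p_1}\cdot\frac q{1+q}\right)<0.$$
Thus (3.12) holds. Equation (3.13) also gives $q^{s-1}>1/4$ and $q^s<1/2$. Hence $b<8/3$ and
$$h<4^{1/(s-1)}-1\le\frac3{s-1}\le\frac{18}t.$$
This proves (iii). For all $t\ge3$, part (i) follows from $s<t/2$ and $-1=m_t<m_s<0$.

By (3.12), at $\omega^*=2(1-p_1)/\Psi(q^s)$ we have $\bar r_s(1)=p_1>p_2$ and $\bar r_j(1)>p_1$ for $j\ne s$. After clearing denominators, each inequality $\bar r_j(1)>p$ is affine in $\omega$, and for $p\le p_1$ and small $\varepsilon$ it holds at $\omega=0$. The root of $\bar r_s(1)=p_1$ depends continuously on $(\varepsilon,\sigma)$ and defines $\theta^*$. Since $\alpha\to0$ as $(\varepsilon,\sigma)\to(0,\sigma_*)$, part (ii) follows.

Now let $t\le2$. Use Case II with $h=0$ and $\sigma_*=2/t$. At $\sigma_*$ we have $m_+=-1$ and $m_-=1-2/c_1$, and $\varphi_+(0)/\varphi_-(0)=c_1$. This gives (i). On $y=0$,
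$$\bar r_j(\mu)=1-\frac{j-1/2}{\mu}\cdot\frac{\varepsilon+\sigma\omega}{1+\omega},$$
which decreases in $\omega$ when $\varepsilon<\sigma$. Near $(0,\sigma_*)$, the equation $\bar r_t(1)=p_2$ has one positive root, which defines $\theta^*-\alpha$. At this root, (3.10) gives
$$\bar r_j(c_1)\ge1-(1-p_2)/c_1>p_3.$$
If $t=2$, it also gives $\bar r_1(1)=(2+p_2)/3>p_1$. Part (ii) follows by continuity, since $\alpha\to0$. □

Next we choose the variables $y$.

**Lemma 3.7** *Take the short type from Lemma 3.6 and $H_y=\operatorname{diag}(0,1/t)$. For every sufficiently large even $N$, there is a nonsingular indefinite $B_y$ such that $Y_-$ has rank one and*
$$0<\operatorname{tr}(Y_+^NY_-)<1,\qquad\|B_y\|\le1/\varphi_-(1/t).$$

*Proof* Put $D=\varphi_-(H_y)$ and $T=D^{-1}\varphi_+(H_y)=\operatorname{diag}(T_1,T_2)$. Then $T_1>2$ by Lemma 3.6.

We also have $T_2<T_1$. In Case I, this holds because the terms of $\varphi_{1,t}(1/t)$ are strictly decreasing. In Case II, it holds because $\varphi_{c_1,t}(h)=\varphi_{1,t}(h/c_1)/c_1$ and $\varphi_{1,t}$ is strictly decreasing.

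We can therefore choose orthonormal vectors $w,v$ such that $T_{ww}=w^TTw>2$ and $T_{wv}=w^TTv\ne0$. For $0<\kappa<1$, set
$$B_y=D^{-1/2}(ww^T-\kappa vv^T)D^{-1/2}.$$
This matrix is nonsingular and indefinite, and it satisfies the norm bound. Moreover,
$$D^{-1/2}Y_-D^{1/2}=(1+\kappa)vv^T,\qquad D^{-1/2}Y_+D^{1/2}=I-Tww^T+\kappa Tvv^T=:Y(\kappa).$$
The trace in question is thus $\chi(\kappa)=(1+\kappa)v^TY(\kappa)^Nv$.

Put $m=1-T_{ww}<-1$. Then $Y(0)^i=I-(1-m^i)Tww^T/T_{ww}$ and $Y(0)v=v$. Hence $\chi(0)=1$ and
$$\chi'(0)=1+\sum_{i=0}^{N-1}v^TY(0)^iTv=1+N\left(v^TTv-\frac{T_{wv}^2}{T_{ww}}\right)-\frac{T_{wv}^2}{T_{ww}^2}(m^N-1).$$
This is negative for large even $N$. For each such $N$, take $\kappa>0$ small. □

The preceding lemmas now give the general result.

**Theorem 3.8** *Let the parameters of Algorithm 1 be admissible. Suppose that $t\ge3$, or that $t\le2$ and (3.10) holds. There is a real-analytic $F:R^4\to R^4$ that satisfies Assumption 2.2, has a zero, and has a saddle $x^*$ whose data form a trap.*

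*If $t\ge3$, the attracted runs accept every step and have $\mu=\mu_{\min}$ after finitely many cycles. If $t\ge5$, one can also arrange that $\Lambda(x^*)>t/120$.*

*Proof* Take $h$ and $\sigma_*$ from Lemma 3.6, and first set $\varepsilon=0$. As $\sigma\downarrow\sigma_*$, the number $\alpha$ decreases to $0$ with positive derivative, while $\beta$ is smooth and has a positive limit. Hence $\beta/\alpha$ is strictly decreasing on a right neighborhood of $\sigma_*$ and tends to infinity at $\sigma_*$.

For large even $N$, let $\sigma_N$ be the value in this neighborhood with $\beta/\alpha=N$. Fix $N$ so large that Lemma 3.7 applies, that Lemma 3.6(ii) applies near $(0,\sigma_N)$, and that $\sigma_N$ is none of the finitely many values excluded in (C1). Take $H_y$ and $B_y$ from Lemma 3.7.

Now take $\sigma$ slightly below $\sigma_N$, and then take $\varepsilon>0$ small. Conditions (C1) and (C2) hold, with $\xi>0$ as small as we wish. As $\xi,\varepsilon\to0$,
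$$\gamma_0\to\operatorname{tr}(Y_+^NY_-)<1,$$
while $\gamma_1$ stays bounded. So (C3) holds as well, and $(H,B)$ is a trap by Lemma 3.5. Since $H$ is singular, Lemma 3.2 supplies $F$.

If $t\ge5$, then $\varphi_-(1/t)\ge s(1+1/t)^{-s}>s/2\ge t/6$, so $\|B_y-H_y\|\le7/t$. For $\sigma$ close to $\sigma_*$, Lemma 3.6(iii) gives
$$5\|H\|+\|B-H\|<\frac{90}t+\frac{30}t.$$
Lemma 3.2 with a small $\eta$ yields $\Lambda(0)>t/120$. □

In higher dimensions, the attracted set can fill almost all of a neighborhood of the saddle.

**Corollary 3.9** *Under the parameter assumptions of Theorem 3.8, for every $\eta>0$ there is a quadratic map $F$, in a dimension depending on $\eta$, with the following property. It has a nondegenerate saddle to which Algorithm 1 converges with probability at least $1-\eta$, when $x_1$ is uniform in any sufficiently small ball centered at the saddle.*

*Proof* With the trap just constructed, take $u\in R^{n_1}$, $z\in R^{n_2}$ and
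$$F(u,z,y)=\Big(\sqrt h\,z,\ H_y^{1/2}y,\ 1+\tfrac12\big(\varepsilon\|u\|^2+(\sigma-h)\|z\|^2+y^T(B_y-H_y)y\big)\Big).$$
Let $V=\operatorname{span}(u)\times\operatorname{span}(z)\times R^2$ be determined by the starting point. At points of $V$, the matrix $G^TG$ preserves $V$ and the vectors $G^TF$ lie in $V$. The run is therefore that of the four-dimensional problem started at $(\|u\|,\|z\|,y)$.

Let $n_1,n_2\to\infty$ with a fixed ratio such that $(1,\sqrt{n_2/n_1},0)\in\mathcal C$. For a uniform point in a ball centered at $0$, the law of large numbers gives $\|z\|/\|u\|\to\sqrt{n_2/n_1}$ and $\|y\|/\|u\|\to0$ in probability. Thus $(\|u\|,\|z\|,y)\in\mathcal C$ with probability tending to one. □

## 4 An Explicit Example

The experiments in [4] use
$$p_0=10^{-4},\quad p_1=0.5,\quad p_2=0.25,\quad p_3=0.75,\quad c_1=4,\quad c_2=0.25,$$
together with $\mu_1=10^{-5}$, $\mu_{\min}=10^{-8}$ and $t=10$. These values satisfy (3.10), so Theorem 3.8 applies to them with every cap $t\ge1$. We give a trap for $t=10$ and any $\delta\in[1,2]$. All numbers below come from the closed formulas of Sect. 3.

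In the variables $(u,z,y_1,y_2)=10^{-4}x$, let
$$F=\big(3z,\ \ 3y_2,\ \ 1+0.0005u^2+4.8z^2+0.3y_1^2+2y_1y_2-4.5y_2^2-y_1^4\big).$$
This map has a zero on the $y_1$-axis. At the origin,
$$H=\operatorname{diag}(0,9,0,9),\qquad B=\operatorname{diag}(0.001,\,18.6)\oplus\begin{pmatrix}0.6&2\\2&0\end{pmatrix}.$$
We use Case I with $s=1$, and write $\phi=\varphi_+(9)=(1-10^{-10})/9$.

For (C1), we have $\nu_-=0.999$, $\nu_+=0.99$, $m_-=-0.86$ and $m_+=1-18.6\phi$. Hence
$$\alpha\approx0.074589,\qquad\beta\approx0.149822,$$
so $N=2$ and $0<\xi<0.01$. The only initial value to check is the normalized $\mu_1=1000$, for which $\sigma\varphi_{1000,10}(9)\le0.186$.

For (C2), formula (3.11) gives
$$\bar r_1=\frac{1.999+0.014\,\omega}{2+0.11\,\omega}.$$
This equals $p_1$ at $\omega^*=999/41$, and $\omega^*\exp(2\alpha)<29$. For $\omega\le29$ we have $\bar r_1>0.46$. Using $|m_j|\le16/15$, we also have $\bar r_j>1.36/2.04>p_1$ for $2\le j\le10$.

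For (C3),
$$Y_-=\begin{pmatrix}0.4&-2\\-0.2&1\end{pmatrix},\qquad Y_+=\begin{pmatrix}-5&-20\\-2\phi&1\end{pmatrix}.$$
The matrix $Y_-$ has rank one, and
$$\operatorname{tr}(Y_+^2Y_-)=40\phi-5,\qquad\operatorname{tr}(Y_+^3Y_-)=160\phi^2-20\phi+35.$$
Thus $\gamma_0<0.57$, $\gamma_1<36$ and $\gamma_0^{1-\xi}\gamma_1^\xi<0.6$.

By Lemma 3.5, the origin attracts an open set of starting points. After the initial phase, the numbers of steps per Jacobian are $1,10,10,1,10,10,\dots$, with an occasional extra $10$. No step is rejected and $\mu$ stays at $\mu_{\min}$.

If $p_1$ is changed to $0.6$ and the other values are kept, then $j_0=5$ and Assumption 3.3 holds. The exact threshold is then $\Theta_{10}=21.25$.

## 5 Conclusion

A random starting point does not suffice to upgrade the global convergence theorem of [4] to second-order stationarity of limits. For $t\ge3$, the reuse test alone can make a nondegenerate saddle attract an open set. Under the Lipschitz assumptions, the normalized damping that excludes this is of order $t$ for every fixed admissible choice of the other parameters. Under Assumption 3.3, it is exactly $(t-3/2)/(1-p_1)$.

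We have not determined the exact threshold outside Assumption 3.3. In particular, for $p_1\le1/2$ and $t\ge5$ we only place it between $t/120$ and $\Theta_t$. The case $t\le2$ without (3.10) also remains open.
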